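\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\textbf{Sequence-Optimal Regret on the Operator-Norm Ball: A Dimension-Free Bound via Kronecker Sums}}
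\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online linear optimization over the unit ball of the operator norm on $m\times n$ matrices, the geometry behind the Shampoo and Muon optimizers. We give an explicit deterministic algorithm whose regret on every gradient sequence is at most $70\,\E_\epsilon\|\sum_t\epsilon_tG_t\|_*$. This is a constant multiple of the empirical Rademacher complexity, which no sign-invariant regret bound can improve on. It settles for this ball the questions of Foster, Rakhlin and Sridharan~\cite{zigzag}, whose guarantee lost logarithmic factors in the dimension and came without an efficient algorithm.

The algorithm keeps only $O(\log(m+n))$ matrices of sizes $m\times m$ and $n\times n$, yet it is within a constant factor of the best $mn\times mn$ preconditioner in hindsight. We also deduce a dimension-free decoupling inequality for martingales in the nuclear norm, and obtain a closed-form sequence-optimal predictor for every Schatten norm with $1\le p<2$.
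\end{abstract}

\section{The Problem and its History}

We consider online linear optimization over $\cX=\{X\in\R^{m\times n}:\|X\|_{\mathrm{op}}\le1\}$. In round $t$ the learner plays $X_t\in\cX$, sees an arbitrary matrix $G_t$, and pays $\ip{G_t}{X_t}=\Tr(G_t^\top X_t)$. Convex losses reduce to this case by taking subgradients. The regret is
\begin{equation}\label{eq:regret}
\Reg_T=\max_{U\in\cX}\sum_{t=1}^T\ip{G_t}{X_t-U}=\sum_{t=1}^T\ip{G_t}{X_t}+\Big\|\sum_{t=1}^TG_t\Big\|_*,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. We compare it with the empirical Rademacher complexity
\begin{equation}\label{eq:rad}
\Rad_T=\E_\epsilon\Big\|\sum_{t=1}^T\epsilon_tG_t\Big\|_*,
\end{equation}
where the $\epsilon_t$ are independent uniform signs.

This quantity is a floor for adaptive regret bounds. Suppose a learner guarantees $\Reg_T\le b(G_1,\dots,G_T)$, where $b$ does not depend on the signs of its arguments, as with any bound of AdaGrad type. On the input $\epsilon_1G_1,\dots,\epsilon_TG_T$ the learner's expected loss is zero, so $b\ge\Rad_T$.

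Foster, Rakhlin and Sridharan~\cite{zigzag} call this property \emph{sequence optimality}. They asked for which norms regret $D\cdot\Rad_T$ is achievable, what the best $D$ is, and when the learner can be efficient. Scalar and diagonal AdaGrad~\cite{adagrad,ms} achieve a constant $D$ on the Euclidean ball and on the cube, respectively. For general norms, \cite{zigzag} bounds $D$ by the unconditional martingale difference (UMD) constant, up to an additive term and in a supervised version of the problem. For the nuclear norm on $d\times d$ matrices they obtain $O(\log^2d)$, and the estimates of~\cite{randri} improve this to $O(\log d)$. Running their method requires a Burkholder function, and they point out that no efficiently computable one is known for the nuclear norm or for general Schatten norms. Their later work~\cite{burkholder} treats the dual case, in which the comparator is bounded in nuclear norm.

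A related question is older. McMahan and Streeter~\cite{ms} asked for preconditioners, chosen online, whose regret bound is within a constant of that of the best positive semidefinite matrix in hindsight. They achieved this on ellipsoids and left general feasible sets open.

The ball $\cX$ has since become a case of practical interest, through Shampoo~\cite{shampoo} and Muon~\cite{muon,bn}. The best guarantee we know of for an efficient method on $\cX$ is that of one-sided Shampoo~\cite{xie,asgo}, recently matched by smoothing methods~\cite{jiang}. Depending on the side chosen, it is a constant times
\begin{equation}\label{eq:onesided}
\Tr\Big(\sum_tG_tG_t^\top\Big)^{1/2}\qquad\text{or}\qquad\Tr\Big(\sum_tG_t^\top G_t\Big)^{1/2}.
\end{equation}
Both quantities can exceed $\Rad_T$ by a factor of order $\sqrt d$. The reason is that $\Rad_T$ allows each gradient to be split in two, with one part charged to the rows and the other to the columns. The best split depends on the entire sequence, while the learner must act at once.

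We handle this with the coupled recursion
\begin{equation}\label{eq:update}
P_t=P_{t-1}+G_tQ_{t-1}^{-1}G_t^\top,\qquad Q_t=Q_{t-1}+G_t^\top P_{t-1}^{-1}G_t.
\end{equation}
It is an online relative of the flip-flop iteration for matrix normal models~\cite{dutilleul}, and similar updates appear in KL-Shampoo~\cite{klshampoo}. We run it at several scales and combine the results into a preconditioner of the form $X\mapsto L_tX+XR_t$, a Kronecker sum.

Our main result is that projected gradient descent with this preconditioner satisfies $\Reg_T\le70\Rad_T$ for all $m$, $n$ and $T$. There is no additive term, and the algorithm needs neither the horizon nor a bound on the gradients.

\section{Theoretical Analysis}

\subsection{Basic Properties}

We write $M\otimes N$ for the operator $X\mapsto MXN$ on $\R^{m\times n}$. For a positive semidefinite operator $\cH$ on this space, $\|X\|_\cH^2=\ip{X}{\cH X}$. The second equality in~\eqref{eq:regret} is the variational formula $\|S\|_*=\max_{U\in\cX}\ip US$, whose maximum is attained at the polar factor of $S$~\cite[Section 7.4]{hj}.

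\begin{definition}[Splitting Cost]
A splitting of $G_1,\dots,G_T$ is a decomposition $G_t=A_t+B_t$. Its Gram matrices are $\sA=\sum_tA_tA_t^\top$ and $\sB=\sum_tB_t^\top B_t$, and its cost is $\Tr\sA^{1/2}+\Tr\sB^{1/2}$. We write $\Gamma_T$ for the least cost of a splitting.
\end{definition}

Put $f_t=(\sum_{s\le t}\|G_s\|_F^2)^{1/2}$. Every splitting has $f_T\le(\Tr\sA)^{1/2}+(\Tr\sB)^{1/2}$, so $f_T\le\Gamma_T$.

The link between $\Gamma_T$ and $\Rad_T$ is a theorem of Lust-Piquard and Pisier~\cite{lpp}. We quote it with the constant of Haagerup and Musat~\cite{hm}.

\begin{lemma}[Noncommutative Khintchine Inequality]\label{lem:khintchine}
For every finite sequence of matrices, $\Rad_T\le\Gamma_T\le\sqrt3\,\Rad_T$.
\end{lemma}

The cited papers allow complex splittings of square matrices, which makes no difference here. The two terms of the cost are the nuclear norms of the block row $(A_t)_t$ and the block column $(B_t)_t$. Neither increases when we take real parts, or when we remove the rows or columns used to pad $G_t$ to a square.

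The rest of the proof is elementary. For $P\succ0$ and $C\succeq0$, let
\[
\phi_C(P)=\log\det(P+C)-\log\det P=\log\det\big(I+C^{1/2}P^{-1}C^{1/2}\big).
\]
The second form shows that $\phi_C$ is nonnegative and nonincreasing in the semidefinite order. Concavity of $\log\det$ gives
\begin{equation}\label{eq:tangent}
\Tr\big((P+C)^{-1}C\big)\le\phi_C(P)\le\Tr(P^{-1}C).
\end{equation}
The two halves of~\eqref{eq:update} raise their log-determinants by the same amount, which we denote by
\[
h_G(P,Q)=\log\det\big(I+P^{-1}GQ^{-1}G^\top\big)=\phi_{GQ^{-1}G^\top}(P)=\phi_{G^\top P^{-1}G}(Q).
\]
This function is nonincreasing in both arguments.

\begin{lemma}[Supermodularity]\label{lem:super}
If $0\prec P\preceq P'$ and $0\prec Q\preceq Q'$, then
\[
h_G(P,Q)-h_G(P,Q')\ \ge\ h_G(P',Q)-h_G(P',Q').
\]
\end{lemma}

\begin{proof}
Let $C=G(Q^{-1}-Q'^{-1})G^\top\succeq0$. The left side equals $\phi_C(P+GQ'^{-1}G^\top)$ and the right side equals $\phi_C(P'+GQ'^{-1}G^\top)$. The claim follows because $\phi_C$ is nonincreasing.
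\end{proof}

The next lemma is the key step. It is a two-sided version of the elliptical potential lemma~\cite{hak}, and shows that the recursion competes with every splitting without ever choosing one. Define the increasing function
\[
\psi(x)=\log(1+x)+\frac{2x}{1+x},\qquad x\ge0.
\]

\begin{lemma}[Two-Sided Potential]\label{lem:potential}
Suppose that $P_0=I$, $Q_0=I$, and
\[
P_t\succeq P_{t-1}+G_tQ_{t-1}^{-1}G_t^\top,\qquad Q_t\succeq Q_{t-1}+G_t^\top P_{t-1}^{-1}G_t.
\]
If $G_t=A_t+B_t$, $\sA\succeq\sum_tA_tA_t^\top$ and $\sB\succeq\sum_tB_t^\top B_t$, then
\[
\sum_{t=1}^Th_{G_t}(P_{t-1},Q_{t-1})\le\Tr\psi(\sA)+\Tr\psi(\sB).
\]
\end{lemma}

\begin{proof}
We track the nonnegative potential $V_t=\phi_\sA(P_t)+\phi_\sB(Q_t)$. Fix $t$, and abbreviate $P=P_{t-1}$, $Q=Q_{t-1}$, $G=G_t$ and $h=h_G$. By monotonicity of $\phi_\sA$, and then by expanding the four determinants,
\[
\phi_\sA(P)-\phi_\sA(P_t)\ \ge\ \phi_\sA(P)-\phi_\sA(P+GQ^{-1}G^\top)=h(P,Q)-h(P+\sA,Q).
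\]
The same computation for $Q$, followed by \cref{lem:super}, gives
\[
\phi_\sB(Q)-\phi_\sB(Q_t)\ \ge\ h(P,Q)-h(P,Q+\sB)\ \ge\ h(P+\sA,Q)-h(P+\sA,Q+\sB).
\]
We add the two inequalities and use $P\succeq I$ and $Q\succeq I$:
\[
h(P,Q)\le V_{t-1}-V_t+h(I+\sA,I+\sB).
\]
By~\eqref{eq:tangent}, the last term is at most
\[
\big\|(I+\sA)^{-1/2}(A_t+B_t)(I+\sB)^{-1/2}\big\|_F^2
\le2\big\|(I+\sA)^{-1/2}A_t\big\|_F^2+2\big\|B_t(I+\sB)^{-1/2}\big\|_F^2.
\]
Summed over $t$, the right side is at most $2\Tr(\sA(I+\sA)^{-1})+2\Tr(\sB(I+\sB)^{-1})$. The differences $V_{t-1}-V_t$ sum to at most $V_0=\log\det(I+\sA)+\log\det(I+\sB)$.
\end{proof}

\cref{lem:potential} involves logarithms of $\sA$ and $\sB$, whereas $\Gamma_T$ involves square roots. The scalar case shows how to pass from one to the other.

\subsection{The Scalar Case ($m=n=1$)}

Fix a scale $s>0$, and run~\eqref{eq:update} from $P_0=Q_0=1$ on the numbers $g_t/s$. Then $P_t=Q_t$ throughout. With $a^2=\sum_tg_t^2$,
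\[
\sqrt{1+a^2/s^2}\le P_T\le1+a^2/s^2.
\]
Thus $1-P_T^{-1}$ is close to $1$ when $s\ll a$, and decays quadratically when $s\gg a$. Summing $s(1-P_T^{-1})$ over dyadic $s$ gives a quantity of order $a$, which is the AdaGrad preconditioner.

The same weighted sum turns $\psi$ into a square root. For $a\ge0$,
\[
\int_0^\infty\psi(a^2/s^2)\,ds=\int_0^\infty\log\Big(1+\frac{a^2}{s^2}\Big)ds+\int_0^\infty\frac{2a^2}{s^2+a^2}\,ds=2\pi a.
\]
The integrand is nonincreasing in $s$, and the interval $[2^{j-1},2^j]$ has length $2^{j-1}$. Therefore
\begin{equation}\label{eq:scalar}
\sum_{j\in\Z}2^j\,\psi(4^{-j}a^2)\le4\pi a.
\end{equation}
The number of scales does not appear in this bound, and so no logarithm will appear in the regret.

We record one more scalar fact. If $0=u_0<u_1\le\dots\le u_T$ and $0<\alpha\le1$, comparison with $\int u^{\alpha-1}du$ gives
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T(u_t-u_{t-1})\,u_t^{\alpha-1}\le u_T^\alpha/\alpha.
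\end{equation}

\subsection{The Matrix Case}

Matrices produced at different scales need not commute. To combine them we force them to be ordered, by passing each scale's increment on to all smaller scales.

\paragraph{The algorithm.} Play $X_1=0$. Initial rounds with zero gradient cost nothing, so assume $G_1\ne0$. After seeing $G_t$, define a window of active scales by
\[
w=\lceil\log_2(m+n)\rceil,\qquad k_t=\lceil\log_2f_t\rceil,\qquad W_t=\{k_t-w+1,\dots,k_t\}.
\]
For $j\in\Z$, start from $P_{j,0}=I_m$ and $Q_{j,0}=I_n$, and set
\begin{equation}\label{eq:multiscale}
\begin{aligned}
P_{j,t}&=P_{j,t-1}+\sum_{l\in W_t,\ l\ge j}4^{-l}\,G_tQ_{l,t-1}^{-1}G_t^\top,\\
Q_{j,t}&=Q_{j,t-1}+\sum_{l\in W_t,\ l\ge j}4^{-l}\,G_t^\top P_{l,t-1}^{-1}G_t.
\end{aligned}
\end{equation}
Only the scales in $W_t$ need to be stored. Since $k_t$ is nondecreasing, the matrices above the window still equal the identity, and those below it are never used again. Form
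\begin{equation}\label{eq:LR}
L_t=2^{k_t-w}I+\sum_{j\in W_t}2^{j-1}(I-P_{j,t}^{-1}),\qquad
R_t=2^{k_t-w}I+\sum_{j\in W_t}2^{j-1}(I-Q_{j,t}^{-1}).
\end{equation}
Finally, let $\cH_t=L_t\otimes I+I\otimes R_t$ and play
\begin{equation}\label{eq:step}
X_{t+1}=\argmin_{X\in\cX}\big\|X-(X_t-3\cH_t^{-1}G_t)\big\|_{\cH_t}.
\end{equation}

\begin{theorem}\label{thm:main}
For all $m,n,T$ and every sequence $G_1,\dots,G_T\in\R^{m\times n}$, the algorithm \eqref{eq:multiscale}--\eqref{eq:step} satisfies
\[
\Reg_T\le40\,\Gamma_T\le70\,\Rad_T.
\]
\end{theorem}

\begin{proof}
The second inequality follows from \cref{lem:khintchine}. For the first, the usual analysis of adaptive gradient descent requires two estimates: one for the size of the final preconditioner, and one for the sum of the preconditioned gradient norms. We will bound both by a single weighted sum of determinant increments, which \cref{lem:potential} controls.

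\subsubsection{Step 1: Summing the Potential over Scales}

For $j\in W_t$ let $h_{j,t}=h_{2^{-j}G_t}(P_{j,t-1},Q_{j,t-1})$, and otherwise let $h_{j,t}=0$. Put $D_j=\sum_{t\le T}h_{j,t}$.

Take any splitting, with Gram matrices $\sA$ and $\sB$, and fix $j$. The matrices $P_{j,t}$ and $Q_{j,t}$ satisfy the hypotheses of \cref{lem:potential} for the sequence $2^{-j}G_t\mathbf 1\{j\in W_t\}$. This sequence has a splitting whose Gram matrices are dominated by $4^{-j}\sA$ and $4^{-j}\sB$. Hence
\begin{equation}\label{eq:Dj}
D_j\le\Tr\psi(4^{-j}\sA)+\Tr\psi(4^{-j}\sB).
\end{equation}
Choose an optimal splitting, and apply the scalar bound~\eqref{eq:scalar} to each eigenvalue of $\sA$ and $\sB$. This gives
\begin{equation}\label{eq:total}
\sum_{j\in\Z}2^jD_j\le4\pi\,\Gamma_T.
\end{equation}

\subsubsection{Step 2: The Size of the Preconditioner}

Set $M_{j,t}=P_{j,t}^{-1}$ and $N_{j,t}=Q_{j,t}^{-1}$ for $j>k_t-w$, and set both to $0$ for $j\le k_t-w$. These matrices lie between $0$ and $I$, and equal $I$ for $j>k_t$. By~\eqref{eq:multiscale}, they are nondecreasing in $j$ and nonincreasing in $t$. In this notation,
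\[
L_t=\sum_{j\in\Z}2^{j-1}(I-M_{j,t}),\qquad R_t=\sum_{j\in\Z}2^{j-1}(I-N_{j,t}).
\]
In particular, $L_t$ and $R_t$ are nondecreasing in $t$.

To bound their traces, add the terms $C_l=4^{-l}G_tQ_{l,t-1}^{-1}G_t^\top$ of~\eqref{eq:multiscale} to $P_{j,t-1}$ one at a time. Each $C_l$ is added to a matrix that dominates $P_{j,t-1}\succeq P_{l,t-1}$. It therefore raises the log-determinant by at most $\phi_{C_l}(P_{l,t-1})=h_{l,t}$. Since $1-1/x\le\log x$,
\begin{equation}\label{eq:rank}
\Tr(I-P_{j,T}^{-1})\le\log\det P_{j,T}\le\sum_{l\ge j}D_l.
\end{equation}
The same bound holds for $Q_{j,T}$. We have $\sum_{j\le l}2^{j-1}=2^l$ and $(m+n)2^{k_T-w}\le2f_T\le2\Gamma_T$, so
\begin{equation}\label{eq:size}
\Tr L_T+\Tr R_T\le(m+n)2^{k_T-w}+2\sum_l2^lD_l\le(8\pi+2)\,\Gamma_T.
\end{equation}

\subsubsection{Step 3: The Preconditioned Gradients}

Here we bound the inverse of a Kronecker sum by a sum of Kronecker products. Fix $t$ and let $\cZ_j=M_{j,t}\otimes N_{j,t}$. These operators increase with $j$, from $0$ to the identity. The differences $\cE_j=\cZ_{j+1}-\cZ_j$ are therefore positive semidefinite, only finitely many are nonzero, and they sum to the identity.

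For $0\preceq M\preceq I$ and $0\preceq N\preceq I$,
\[
(I-M)\otimes I+I\otimes(I-N)-(I\otimes I-M\otimes N)=(I-M)\otimes(I-N)\succeq0.
\]
Since $I\otimes I-\cZ_j=\sum_{l\ge j}\cE_l$, it follows that
\[
\cH_t\succeq\sum_j2^{j-1}(I\otimes I-\cZ_j)=\sum_j2^j\cE_j.
\]
Consequently, for every $Y$,
\[
2\ip{G_t}{Y}=\sum_j2\ip{G_t}{\cE_jY}
\le\sum_j\Big(2^j\|Y\|_{\cE_j}^2+2^{-j}\|G_t\|_{\cE_j}^2\Big)
\le\|Y\|_{\cH_t}^2+\sum_j2^{-j}\|G_t\|_{\cE_j}^2.
\]
Take $Y=\cH_t^{-1}G_t$. Since $\cZ_j=\sum_{l<j}\cE_l$, we have $\sum_j2^{-j}\cE_j=\sum_j2^{-j}\cZ_j$, and so
\begin{equation}\label{eq:jensen}
\|G_t\|_{\cH_t^{-1}}^2\le\sum_{j\in W_t}2^{-j}\|G_t\|_{\cZ_j}^2+2^{-k_t}\|G_t\|_F^2.
\end{equation}

For $j\in W_t$, we have $Q_{j,t}\succeq Q_{j,t-1}$ and $P_{j,t}\succeq P_{j,t-1}+C_j$. Hence~\eqref{eq:tangent} gives
\begin{equation}\label{eq:leverage}
\|G_t\|_{\cZ_j}^2=\Tr\big(P_{j,t}^{-1}G_tQ_{j,t}^{-1}G_t^\top\big)
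\le4^j\Tr\big((P_{j,t-1}+C_j)^{-1}C_j\big)\le4^jh_{j,t}.
\end{equation}
The last term of~\eqref{eq:jensen} is at most $\|G_t\|_F^2/f_t$, and by~\eqref{eq:telescope} these terms sum to at most $2f_T$. Together with~\eqref{eq:total}, this yields
\begin{equation}\label{eq:stability}
\sum_{t=1}^T\|G_t\|_{\cH_t^{-1}}^2\le\sum_j2^jD_j+2f_T\le(4\pi+2)\,\Gamma_T.
\end{equation}

\subsubsection{Step 4: The Regret}

This step is the standard argument of~\cite{adagrad}. Fix $U\in\cX$. The projection~\eqref{eq:step} does not increase the $\cH_t$-distance to $U$, so
\[
6\ip{G_t}{X_t-U}\le\|X_t-U\|_{\cH_t}^2-\|X_{t+1}-U\|_{\cH_t}^2+9\|G_t\|_{\cH_t^{-1}}^2.
\]
Sum over $t$, with $L_0=0$, $R_0=0$ and $\cH_0=0$. The distance terms contribute at most $\sum_t\|X_t-U\|_{\cH_t-\cH_{t-1}}^2$. The increments of $L_t$ and $R_t$ are positive semidefinite and $\|X_t-U\|_{\mathrm{op}}\le2$, so
\begin{equation}\label{eq:increment}
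\|X_t-U\|_{\cH_t-\cH_{t-1}}^2\le4\Tr(L_t-L_{t-1})+4\Tr(R_t-R_{t-1}).
\end{equation}
Now~\eqref{eq:size} and~\eqref{eq:stability} give
\[
\Reg_T\le\Big(\tfrac23(8\pi+2)+\tfrac32(4\pi+2)\Big)\Gamma_T\le40\,\Gamma_T.\qedhere
\]
\end{proof}

\textbf{Remark:} Updating the preconditioner and applying $\cH_t^{-1}$ take $O(w(m^3+n^3))$ operations and $O(w(m^2+n^2))$ memory, since $\cH_t$ is diagonal in the eigenbases of $L_t$ and $R_t$. As in the analysis of one-sided Shampoo, we take the projection~\eqref{eq:step} to be exact. It is a well-conditioned problem: the spectra of $L_t$ and $R_t$ lie in $[2^{k_t-w},2^{k_t}]$, so $\cH_t$ has condition number below $2(m+n)$. Accelerated projected gradient descent solves it to relative accuracy $\varepsilon$ with $O(\sqrt{m+n}\log(1/\varepsilon))$ singular value decompositions.

\subsection{Full preconditioners, and connections to martingale inequalities}

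In the framework of~\cite{ms}, the learner chooses operators $0\prec\cQ_1\preceq\cQ_2\preceq\cdots$, where $\cQ_t$ may depend on $G_1,\dots,G_t$. With $\cQ_0=0$, their regret bound on $\cX$ is
\[
B(\cQ_1,\dots,\cQ_T)=2\sum_t\max_{U\in\cX}\|U\|_{\cQ_t-\cQ_{t-1}}^2+\sum_t\|G_t\|_{\cQ_t^{-1}}^2.
\]

\begin{proposition}\label{prop:consequences}
The following hold for all $m$ and $n$.
\begin{enumerate}
\item The choice $\cQ_t=\cH_t/2$ gives a value of $B$ at most $35$ times its infimum over all such sequences of $mn\times mn$ matrices, chosen in hindsight.
\item Put $Y_t=\cH_t^{-1}G_t$. The splitting $A_t=L_tY_t$, $B_t=Y_tR_t$, which is computed online, has cost at most $20\,\Gamma_T$.
\item If $G_1,\dots,G_T$ is an integrable martingale difference sequence in $\R^{m\times n}$, and the signs $\epsilon_t$ are independent of it, then
\[
\E\Big\|\sum_tG_t\Big\|_*\le70\,\E\Big\|\sum_t\epsilon_tG_t\Big\|_*.
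\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, define
\begin{equation}\label{eq:Phi}
\Phi(\cQ)=\max_{U\in\cX}\|U\|_\cQ\cdot\Big(\sum_t\|G_t\|_{\cQ^{-1}}^2\Big)^{1/2}.
\end{equation}
The variational formula gives $\|S\|_*\le\max_{U\in\cX}\|U\|_\cQ\|S\|_{\cQ^{-1}}$. Averaging over $S=\sum_t\epsilon_tG_t$ shows that $\Phi(\cQ)\ge\Rad_T$. Every sequence of operators therefore has
\[
B\ge2\max_{U\in\cX}\|U\|_{\cQ_T}^2+\sum_t\|G_t\|_{\cQ_T^{-1}}^2\ge2\sqrt2\,\Phi(\cQ_T)\ge\sqrt{8/3}\;\Gamma_T.
\]
For $\cQ_t=\cH_t/2$, the reasoning of~\eqref{eq:increment} bounds the first part of $B$ by $\Tr L_T+\Tr R_T$. By~\eqref{eq:size} and~\eqref{eq:stability}, $B\le(16\pi+6)\Gamma_T$. The ratio is below $35$.

For the second claim, let $(U_t)_t$ be the polar factor of the block row $(A_t)_t$. Then $\sum_tU_tU_t^\top\preceq I$, so
\[
\Tr\sA^{1/2}=\sum_t\ip{U_t}{L_tY_t}\le(\Tr L_T)^{1/2}\Big(\sum_t\ip{Y_t}{L_tY_t}\Big)^{1/2}.
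\]
The analogous bound holds for $\sB$, and $\ip{Y_t}{L_tY_t+Y_tR_t}=\|G_t\|_{\cH_t^{-1}}^2$. By Cauchy--Schwarz, the cost is at most $\sqrt{(8\pi+2)(4\pi+2)}\,\Gamma_T\le20\,\Gamma_T$.

For the third claim, run the algorithm on the random sequence. Each $X_t$ is a bounded measurable function of $G_1,\dots,G_{t-1}$, so $\E\ip{G_t}{X_t}=0$. Now take expectations in~\eqref{eq:regret} and \cref{thm:main}.
\end{proof}

The third claim is the one-sided randomized UMD inequality introduced by Garling~\cite{garling}. It is classical for $\ell_1$, that is, for diagonal matrices. We know of no earlier proof for the nuclear norm. In the offline setting, splittings of the form $LY_t+Y_tR$ with fixed $L$ and $R$ were used by Cadilhac~\cite{cadilhac}.

\paragraph{Could known methods have given this bound?}

The UMD constant of the nuclear norm is at least of order $\log d$, already on diagonal matrices. A bound through that constant, as in~\cite{zigzag}, therefore cannot be dimension-free.

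One-sided and Kronecker \emph{product} preconditioners lose a power of the dimension in their bounds, even when chosen in hindsight. Take $m=n=d$, and let the gradients be the $2d$ matrices $e_1e_i^\top$ and $e_ie_1^\top$ for $1\le i\le d$. Assigning the first family to the $A_t$ and the second to the $B_t$ gives $\Gamma_T\le2\sqrt d$. Both quantities in~\eqref{eq:onesided} are at least $d$.

Now take any $L,R\succ0$, and let $\mu=\max_{U\in\cX}\ip U{LUR}$. Testing with a rank-one $U$ gives $\mu\ge\|L\|_{\mathrm{op}}\|R\|_{\mathrm{op}}$. Averaging over orthogonal $U$ gives $\mu\ge\Tr L\Tr R/d$. Hence
\begin{align*}
\sum_t\ip{G_t}{L^{-1}G_tR^{-1}}&=(L^{-1})_{11}\Tr R^{-1}+(R^{-1})_{11}\Tr L^{-1}\\
&\ge\frac{d^2}{\|L\|_{\mathrm{op}}\Tr R}+\frac{d^2}{\|R\|_{\mathrm{op}}\Tr L}\ \ge\ \frac{2d^{3/2}}{\mu}.
\end{align*}
So $\Phi(L\otimes R)\ge\sqrt2\,d^{3/4}$ for every Kronecker product, while the bound of \cref{thm:main} is $O(\sqrt d)$. Repeating the sequence rescales all of these quantities equally, so the gaps persist at long horizons.

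\subsection{Other Schatten norms, without projections}

The protocol of~\cite{zigzag} is supervised. The learner sees an instance $G_t$, predicts a number $\hat y_t$, and then incurs a convex $1$-Lipschitz loss $\ell_t(\hat y_t)$. In this protocol our method needs no projection, and it extends to the Schatten norms $\|\cdot\|_p$ with $1\le p<2$.

Let $q$ be the exponent conjugate to $p$. Let $\Gamma^{(p)}$ be the minimum of $\|\sA^{1/2}\|_p+\|\sB^{1/2}\|_p$ over splittings of the instances. As before, $f_T\le\Gamma^{(p)}$. The Khintchine inequality in this range (\cite{lpp}; see also~\cite[Section 6]{px}), combined with Kahane's inequality, gives
\[
\Gamma^{(p)}\le C_0\,\E_\epsilon\Big\|\sum_t\epsilon_tG_t\Big\|_p
\]
for an absolute constant $C_0$.

We run~\eqref{eq:multiscale} on the instances and change only the weights. With $\theta_j=2^{(2-p)j}$, let
\[
L_t=\sum_{j\in\Z}(\theta_j-\theta_{j-1})(I-M_{j,t}),\qquad R_t=\sum_{j\in\Z}(\theta_j-\theta_{j-1})(I-N_{j,t}).
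\]
The terms below the window sum to $\theta_{k_t-w}I$. Define $\cH_t$ as before, and put
\[
v_t=\sum_{s\le t}\|G_s\|_{\cH_s^{-1}}^2,\qquad\cK_t=v_t^{1/p-1}\cH_t^{-1},\qquad S_t=\sum_{s\le t}\delta_sG_s,
\]
where $\delta_s\in[-1,1]$ is a subgradient of $\ell_s$ at $\hat y_s$. As in the forecaster of~\cite{aw}, the current instance enters the preconditioner before the prediction is made.

\begin{proposition}\label{prop:schatten}
For $1\le p<2$, the predictions $\hat y_t=-\ip{G_t}{\cK_tS_{t-1}}$ satisfy
\[
\sum_t\ell_t(\hat y_t)-\min_{\|U\|_q\le1}\sum_t\ell_t(\ip U{G_t})\le125\,\Gamma^{(p)}\le125\,C_0\,\E_\epsilon\Big\|\sum_t\epsilon_tG_t\Big\|_p.
\]
\end{proposition}

\begin{proof}
We follow the four steps above. Write $\Gamma=\Gamma^{(p)}$, $u=2-p\in(0,1]$ and $c=1-2^{-u}\in[u/2,1/2]$.

First we bound $\Lambda=\sum_j2^{pj}D_j$. Fix $a>0$ and consider $\sum_j2^{pj}\psi(4^{-j}a^2)$. Since $\psi(x)\le3x$, the terms with $2^j\ge a$ sum to at most $3a^p/c$. By~\eqref{eq:scalar}, the remaining terms sum to at most $4\pi a^p\le2\pi a^p/c$. Thus~\eqref{eq:Dj} gives $\Lambda\le10\,\Gamma^p/c$.

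Next, let $r=p/u\ge1$, so that $\theta_j^r=2^{pj}$. Summation by parts gives $L_T=\sum_j\theta_j(M_{j+1,T}-M_{j,T})$. The differences are positive semidefinite and sum to $I$. We apply Jensen's inequality along each eigenvector of $L_T$, sum by parts again, and use~\eqref{eq:rank}:
\begin{align*}
\Tr L_T^r&\le\sum_j2^{pj}\Tr(M_{j+1,T}-M_{j,T})=\sum_j\big(2^{pj}-2^{p(j-1)}\big)\Tr(I-M_{j,T})\\
&\le m\,2^{p(k_T-w)}+\Lambda\le4\,\Gamma^p+\Lambda\le12\,\Gamma^p/c.
\end{align*}
Since $1/r\le u$, this gives $\|L_T\|_r\le(24/u)^u\,\Gamma^u\le24\,\Gamma^u$. The same holds for $R_T$. As $1/r+2/q=1$, H\"older's inequality gives $\|U\|_{\cH_T}^2\le48\,\Gamma^u$ whenever $\|U\|_q\le1$.

The argument of Step 3 now gives $\cH_t\succeq\sum_j\theta_j\cE_j$, and then
\[
\|G_t\|_{\cH_t^{-1}}^2\le\sum_j\theta_j^{-1}\|G_t\|_{\cE_j}^2=\sum_{j\in W_t}(\theta_{j-1}^{-1}-\theta_j^{-1})\|G_t\|_{\cZ_j}^2+\theta_{k_t}^{-1}\|G_t\|_F^2.
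\]
Here $\theta_{j-1}^{-1}-\theta_j^{-1}\le2c/\theta_j$ and $\theta_{k_t}\ge f_t^{2-p}$. By~\eqref{eq:leverage} and~\eqref{eq:telescope},
\[
v_T\le2c\Lambda+\tfrac2pf_T^p\le22\,\Gamma^p.
\]

Finally, the operators $\cK_t$ are nonincreasing. Expanding $S_t=S_{t-1}+\delta_tG_t$, with $S_0=0$, gives
\[
2\delta_t\hat y_t\le\|S_{t-1}\|_{\cK_{t-1}}^2-\|S_t\|_{\cK_t}^2+\|G_t\|_{\cK_t}^2,
\]
where the first term on the right is zero for $t=1$. We also have $-2\ip U{S_T}\le\|S_T\|_{\cK_T}^2+\|U\|_{\cK_T^{-1}}^2$. By convexity, the regret against $U$ is at most $\sum_t\delta_t\hat y_t-\ip U{S_T}$. Using~\eqref{eq:telescope} once more, twice the regret is at most
\[
\sum_t\|G_t\|_{\cK_t}^2+\|U\|_{\cK_T^{-1}}^2\le p\,v_T^{1/p}+48\,v_T^{1-1/p}\,\Gamma^{2-p}\le\big(22+48\sqrt{22}\big)\Gamma\le250\,\Gamma.
\]
In the middle inequality we used $p\cdot22^{1/p}\le22$ for $1\le p\le2$.
\end{proof}

\section{Conclusion}

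On the operator-norm ball, a learner loses only a constant factor by not knowing in advance how the gradients divide between rows and columns. One algorithm therefore matches, up to that constant, every sign-invariant regret bound that any algorithm can achieve there. Two facts make this possible. The coupled recursion competes with all splittings at a fixed scale, and the costs at different scales add up to a nuclear norm with no logarithmic loss.

We have not optimized the constants or tested the method empirically. For $1<p<2$ our result covers only the supervised protocol, and we do not treat $p>2$. It would also be useful to know whether the projection in \cref{thm:main} can be replaced by a smoothing step, as~\cite{jiang} do for the one-sided bound, and whether a single pair of matrices can do the work of the whole window of scales.

\end{document}
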